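# The Optimal Rate of Making the Gradient Small for Convex Functions with a Non-Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a first-order method can reduce the gradient of a convex function whose gradient has an arbitrary modulus of continuity $\omega$. If a minimizer lies within distance $R$, the smallest gradient norm that a deterministic method can guarantee in all dimensions with $N$ evaluations is, up to absolute constants,
$$
\frac1{\sqrt N}\int_{RN^{-3/2}e^{-\sqrt N}}^{RN^{-3/2}}\frac{\omega(t)}{t}\,dt .
$$
First, we give a method that attains this rate without knowing $\omega$. Second, we prove a matching lower bound for every $\omega$, $R$ and $N$. In particular, for convex functions that are $G$-Lipschitz and $L$-smooth with large $L$, finding a gradient of norm $\epsilon$ takes $\Theta\big((G/\epsilon)^2\log^2(LR/\epsilon)\big)$ evaluations.

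**Keywords:** non-Lipschitz gradient · modulus of continuity · gradient norm · oracle complexity

## 1 Introduction

We study the problem
$$
\min f(x),\qquad x\in\mathbb R^d,
$$
for a convex differentiable function $f$ satisfying
$$
\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y. \tag{1}
$$
The *modulus* $\omega\not\equiv0$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Every uniformly continuous gradient has such a modulus. We often use that $\omega(at)\le a\,\omega(t)$ for $a\ge1$.

Let $\mathcal F(\omega,R)$ be the class of these functions, in all dimensions, that have a minimizer within distance $R$ of the starting point $x_0=0$. A first-order method queries points one after another and receives $f$ and $\nabla f$ at each. Trial points of a line search and the output point count as queries. Our subject is
$$
\mathcal E(N)=\inf_{\text{deterministic methods}}\ \sup_{f\in\mathcal F(\omega,R)}\ \min_{\text{first $N$ queries }x}\|\nabla f(x)\| .
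$$

### 1.1 Line search methods

Li, Ni and Zhang [1] designed a nonlinear conjugate gradient method to drive the gradient to zero when it is continuous but not Lipschitz. They combine an angle condition with the Wolfe conditions [2], and give no rate.

Under (1), these conditions show that a step from a point with $\|\nabla f\|\ge\epsilon$ decreases $f$ by a multiple of $\epsilon\,\omega^{-1}(c\epsilon)$. For $\omega(t)=\log^{-a}(1/t)$, the resulting iteration bound is exponential in $\epsilon^{-1/a}$. This leaves open how much a weak modulus really costs.

### 1.2 Optimal methods

The optimal rates for function values under Hölder continuous gradients are classical [3–7]. Gradient norms are harder to control [8]. For $\omega(t)=Lt$, the rate $\mathcal E(N)\asymp LR/N^2$ follows from the lower bound in [9] and the methods in [10–12]. Hölder continuous gradients are studied in [13, 14], also in non-Euclidean norms. We claim no novelty for the exponents in these cases.

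A common tool is recursive regularization [12, 15], in which the errors of successive stages add up linearly. With stochastic gradients, Foster et al. [16] obtain in this way a bound with a factor $\log^3(LR/\epsilon)$, and they prove a lower bound with a factor $\log(LR/\epsilon)$. For exact gradients, Drori and Taylor [17] note that it is unclear how to extend their general lower bound technique to the gradient norm. To our knowledge, the order of $\mathcal E(N)$ has not been determined even for $\omega(t)=\min\{Lt,G\}$ or $\omega(t)=\log^{-a}(1/t)$.

### 1.3 Our contribution

Set
$$
t_N=RN^{-3/2},\qquad S=S(N)=\int_0^{\sqrt N}\omega(t_Ne^{-u})\,du,\qquad \Phi(N)=\frac{S(N)}{\sqrt N}.
$$

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for every modulus $\omega$, every $R>0$ and every $N\ge1$,*
$$
c\,\Phi(N)\le\mathcal E(N)\le C\,\Phi(N).
$$

Thus the optimal rate is the average of $\omega$ over a range of scales of logarithmic length $\sqrt N$. The proof has two new ingredients.

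- We show that the errors of inexact proximal steps add up *in squares*, and we distribute the work over the steps accordingly. The resulting method uses only $R$ and the target $\epsilon$, and it is optimal for all moduli at once. For $\omega(t)=\log^{-a}(1/t)$ its complexity is polynomial in $1/\epsilon$.
- We construct hard functions on which the contributions of all these scales add up. The classical construction uses one scale and gives only $\omega(t_N)/\sqrt N$.

Section 2 gives the formula for the accumulation of errors, and Section 3 gives the inner iteration. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 evaluates the rate on examples, and Section 7 concludes.

We record three elementary facts. The function $\Phi$ is nonincreasing. Moreover,
$$
\omega(t_N)\le e\,S(N),\qquad \Phi(N/a)\le a^2\,\Phi(N)\quad(1\le a\le N). \tag{2}
$$
The first inequality follows by integrating over $0\le u\le1$ only. The second follows from $t_{N/a}=a^{3/2}t_N$.

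## 2 The formula for the accumulation of errors

For a center $x$ and $\lambda>0$, let
$$
\varphi_{x,\lambda}(y)=f(y)+\frac{\|y-x\|^2}{2\lambda}.
$$
Its minimizer $\hat x$ satisfies $\nabla f(\hat x)=(x-\hat x)/\lambda$. Exact proximal steps do not increase the gradient norm [18]. We need the following inexact form of this fact.

**Lemma 2.1.** *Let $\hat x$ minimize $\varphi_{x,\lambda}$, and suppose that $\varphi_{x,\lambda}(x')\le\varphi_{x,\lambda}(\hat x)+\eta$. Let $\hat x'$ minimize $\varphi_{x',\lambda'}$. Then*
$$
\|x'-\hat x\|^2\le2\lambda\eta,\qquad \|\nabla f(\hat x')\|^2\le\|\nabla f(\hat x)\|^2+2\eta/\lambda' .
$$

*Proof.* Write $p=\nabla f(\hat x)$ and $p'=\nabla f(\hat x')$. The function $B(y)=f(y)-f(\hat x)-\langle p,y-\hat x\rangle$ is convex and nonnegative, and
$$
\varphi_{x,\lambda}(y)-\varphi_{x,\lambda}(\hat x)=B(y)+\frac{\|y-\hat x\|^2}{2\lambda}.
$$
This gives the first claim, and also $B(x')\le\eta$. By convexity of $B$,
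$$
\eta\ge B(\hat x')+\langle p'-p,\,x'-\hat x'\rangle\ge\lambda'\langle p'-p,p'\rangle\ge\frac{\lambda'}2\big(\|p'\|^2-\|p\|^2\big).\qquad\square
$$

## 3 A simple accelerated inner iteration

We solve the proximal problems by a standard accelerated scheme [19]. As in [5, 6], its descent test has an additive tolerance.

> **Algorithm 1. The inner iteration.**
>
> *Input:* center $x$, parameter $\lambda$, starting point $y$, radius $r$, accuracy $\eta$, iteration count $n$.
>
> 1. Set $z=y$ and $L=\eta n^2/(4r^2)$.
> 2. For $k=0,\dots,n-1$, do Steps 3–5 with $\tau=\tau_k=2/(k+2)$.
> 3. Set $v=(1-\tau)y+\tau z$ and
> $z^+=\arg\min_u\big\{\langle\nabla f(v),u\rangle+\frac1{2\lambda}\|u-x\|^2+\frac{\tau L}2\|u-z\|^2\big\}$.
> 4. Set $y^+=(1-\tau)y+\tau z^+$. If
> $f(y^+)>f(v)+\langle\nabla f(v),y^+-v\rangle+\frac L2\|y^+-v\|^2+\frac{\eta}{2n}$,
> stop and report *failure*.
> 5. Replace $(y,z)$ by $(y^+,z^+)$.
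> 6. After the loop, report *success* and return $y$.

Each iteration makes two queries.

**Lemma 3.1.** *(a) If the starting point is within distance $r$ of $\hat x$ and Algorithm 1 succeeds, then its output $y$ satisfies $\varphi_{x,\lambda}(y)\le\varphi_{x,\lambda}(\hat x)+\eta$.*

*(b) Algorithm 1 succeeds whenever $\omega(rn^{-3/2})\le\eta\sqrt n/(8r)$.*

*Proof.* (a) Write $\varphi=\varphi_{x,\lambda}$. Let $\psi\le\varphi$ be obtained by replacing $f$ with its linearization at $v$. We use in turn the test in Step 4, the convexity of $\psi$, and the optimality of $z^+$:
$$
\begin{aligned}
\varphi(y^+)&\le(1-\tau)\varphi(y)+\tau\Big(\psi(z^+)+\frac{\tau L}2\|z^+-z\|^2\Big)+\frac\eta{2n}\\
&\le(1-\tau)\varphi(y)+\tau\varphi(\hat x)+\frac{\tau^2L}2\big(\|z-\hat x\|^2-\|z^+-\hat x\|^2\big)+\frac\eta{2n}.
\end{aligned}
$$
Subtract $\varphi(\hat x)$, divide by $\tau_k^2$, and sum over $k$. Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, the final error is at most $2Lr^2/n^2+\eta/2=\eta$.

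(b) Put $s=rn^{-3/2}$, so that the hypothesis reads $\omega(s)\le Ls/2$. With $t=\|y^+-v\|$, the linearization error in Step 4 is at most $t\,\omega(t)$. If $t\ge s$, this is at most $Lt^2/2$. If $t\le s$, it is at most $Ls^2/2=\eta/(8n)$. $\square$

## 4 Convergence of the Algorithm

The method takes proximal steps with geometrically decreasing parameters. It refines each step until further accuracy would cost too much.

> **Algorithm 2. The universal gradient reduction method.**
>
> *Input:* $x_0$, $R$, $\epsilon$. Stop as soon as a query returns a gradient of norm at most $\epsilon$.
>
> For $N=4^8,4^9,\dots$, run the following round from $x_0$. Abandon the round once it has used $N$ iterations of Algorithm 1.
>
> 1. For $j=0,\dots,3\sqrt N-1$, do Steps 2–4.
> 2. Set $\lambda_j=2\cdot4^{-j}R/\epsilon$ and $y=x_j$.
> 3. For $l=1,\dots,\log_4N$, do the following. Run Algorithm 1 from $y$ with center $x_j$, parameter $\lambda_j$, radius $r=2^{1-l}\lambda_j\epsilon$ and accuracy $\eta=4^{-l}\lambda_j\epsilon^2/2$. Try $n=1,2,4,\dots,4^{-l}N$ until a run succeeds, and replace $y$ by its output. If no run succeeds, leave the loop over $l$.
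> 4. Set $x_{j+1}=y$.

**Theorem 4.1.** *Let $f\in\mathcal F(\omega,R)$, and let $N\ge4^8$ be a power of $4$ with $\epsilon\ge2^{39}\Phi(N)$. Then Algorithm 2 stops within $3N$ queries.*

*Proof.* The rounds up to $N$ make at most $3N$ queries in total. It therefore suffices to analyze round $N$. Let $J=3\sqrt N$ and
$$
\omega_i=\omega(2^{-i}t_N),\qquad\beta_j=\sum_{i=0}^j2^{-(j-i)/8}\omega_i .
$$
Comparison with the integral and (2) give $\sum_{i<J}\omega_i\le6S$. Hence $\sum_{j<J}\beta_j\le78S$.

Let $l_j$ be the largest integer $l\le\min\{\log_4N,\,4+\lfloor j/4\rfloor\}$ such that
$$
4^{-l}\ge2^{25}\beta_j/(\epsilon\sqrt N). \tag{3}
$$
By maximality,
$$
\sum_{j<J}4^{-l_j}\le\frac3{\sqrt N}+\frac1{48}+2^{27}\cdot78\,\frac{\Phi(N)}\epsilon\le\frac1{16}. \tag{4}
$$

We first show that, in step $j$, every level $1\le l\le l_j$ succeeds. Write $l=l_j-h$, and set $n=2^{-h}4^{-l_j}N$ and $h'=\min\{h,\lfloor j/4\rfloor\}$. Then $h\le h'+4$, and
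$$
rn^{-3/2}=2^{2+2l_j+5h/2-2j}\,t_N\le2^{20}\,2^{-(j-4h')}\,t_N .
$$
Together with (3), this gives
$$
\omega(rn^{-3/2})\le2^{20}\omega_{j-4h'}\le2^{20+h/2}\beta_j\le\frac{2^{h/2}4^{-l_j}\epsilon\sqrt N}{32}=\frac{\eta\sqrt n}{8r}.
$$
The inequality between the two ends persists when $n$ increases. By Lemma 3.1(b), level $l$ succeeds after at most $2\max\{1,n\}$ iterations in total.

A level $l>l_j$ costs at most $2\cdot4^{-l}N$ iterations. So step $j$ costs at most $2\log_4N+5\cdot4^{-l_j}N$ iterations. By (4), the whole round costs at most $6\sqrt N\log_4N+5N/16<N$, and it is not abandoned.

Let $\hat x_j$ minimize $\varphi_{x_j,\lambda_j}$, and put $p_j=\nabla f(\hat x_j)$. We claim that
$$
\|p_j\|^2\le\frac{\epsilon^2}4+4\epsilon^2\sum_{i<j}4^{-l_i}\le\frac{\epsilon^2}2,\qquad0\le j\le J. \tag{5}
$$
Comparing $\hat x_0$ with a minimizer of $f$ gives $\|\hat x_0-x_0\|\le R$. Thus $\|p_0\|\le\epsilon/2$.

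Suppose that (5) holds for $j$. Then $\|x_j-\hat x_j\|\le\lambda_j\epsilon$, so the radius used at level $1$ is valid. By Lemmas 3.1(a) and 2.1, each successful level makes the radius of the next level valid. Hence $x_{j+1}$ has accuracy at most $4^{-l_j}\lambda_j\epsilon^2/2$. Lemma 2.1 now gives (5) for $j+1$.

Finally, $\|x_J-\hat x_J\|\le2R\,4^{-J}\le t_Ne^{-\sqrt N}$. The point $x_J$ has been queried, and
$$
\|\nabla f(x_J)\|\le\epsilon/\sqrt2+\omega\big(t_Ne^{-\sqrt N}\big)\le\epsilon/\sqrt2+\Phi(N)\le\epsilon.\qquad\square
$$

The upper bound in Theorem 1.1 follows. For $N\ge3\cdot4^8$, apply Theorem 4.1 with a power of $4$ in $(N/12,N/3]$ and use (2). For smaller $N$, use $\|\nabla f(x_0)\|\le\omega(R)\le eN^2\Phi(N)$.

## 5 Optimality of the Algorithm

We use a resisting oracle [3] and smooth it by infimal convolution, as in [7].

The subgradients of the classical hard function $\max_s(z_s-s\delta)$ have coordinate sum $1$, so their norm is at least $N^{-1/2}$. To force the norm $nN^{-1/2}$, we place a new affine piece above every short average of old pieces. Its slope is that average plus a new coordinate. The difficulty is to choose the heights of these pieces consistently while losing only a factor $e^{O(n)}$ in smoothness.

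Section 5.1 supplies the heights. Sections 5.2–5.4 then combine several such functions, one for each dyadic value of $\omega$.

### 5.1 A convex functional on increasing paths

A *path* is a nondecreasing right-continuous function $m:[0,\infty)\to[0,\infty)$ with finitely many values. We set $m(0-)=0$.

Fix an integer $n\ge1$ and put $\kappa=10^{-4}$. Let $q_j(u)=(j-u)_+^2$. Let $\chi_j(u)=\sin^2(\pi u)$ on $[j-1,j]$, and $\chi_j=0$ elsewhere. Let $T_1<T_2<\cdots$ be the arrival times of a Poisson process of rate $n$. Define
$$
U_\tau(m)=\mathbb E\sum_{j=1}^n\mathbf 1_{\{T_j<\tau\}}\,\kappa^{j-1}q_j(m(T_j))\prod_{i<j}\chi_i(m(T_i)),\qquad V=U_\infty .
$$
The quantity $U_\tau(m)$ is nondecreasing in $\tau$. It depends only on the restriction of $m$ to $[0,\tau)$.

**Lemma 5.1.** *(a) The functional $V$ is convex, and $0\le V\le3/2$.*

*(b) If $m$ jumps by at least $2$ at time $\tau$, then $V(m)=U_\tau(m)$.*

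*(c) Let $0<a_s\le n^{-2}$ and $\tau_s=a_1+\dots+a_s$, with $\tau_k\le1$. Let $m$ jump by $p_s\ge0$ at time $\tau_{s-1}$ for $1\le s\le k$, and nowhere else. If $\sum_sp_s^2/a_s\le n^2/16$, then*
$$
V(m)-U_{\tau_k}(m)\ge e^{-10n}.
$$

*Proof.* (a) On the cone $0\le u_1\le\dots\le u_n$, define
$$
\Psi_{n+1}=0,\qquad\Psi_j=q_j(u_j)+\kappa\chi_j(u_j)\Psi_{j+1}.
$$
Then $V(m)=\mathbb E\,\Psi_1(m(T_1),\dots,m(T_n))$, so it suffices to study $\Psi_1$.

Fix a segment in the cone, and let dots denote derivatives along it. Each $\Psi_j$ is $C^1$ on the segment. It is smooth except at the finitely many points where a nonconstant coordinate is an integer. Away from these points we prove, by downward induction on $j$, that
$$
u_j>j-2\quad\Longrightarrow\quad0\le\Psi_j\le5\ \text{ and }\ \dot\Psi_j^2\le50\,\ddot\Psi_j. \tag{6}
$$
Both conclusions hold trivially for $\Psi_{n+1}$.

If $u_j\ge j$, then $\Psi_j$ vanishes locally. If $j-2<u_j\le j-1$, then $\Psi_j=q_j(u_j)$ locally. In both cases (6) is clear.

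Let $j-1<u_j<j$. Then $u_{j+1}>j-1$, so the induction hypothesis applies to $Z=\Psi_{j+1}$. Put $y=\dot u_j$ and $\chi=\chi_j(u_j)$. We have $|\chi'|\le\pi$, $|\chi''|\le20$ and $\chi'^2\le40\chi$. In particular, $2|\chi'y\dot Z|\le\chi\dot Z^2/100+4000y^2$. Therefore
$$
\ddot\Psi_j=2y^2+\kappa\big(\chi''y^2Z+2\chi'y\dot Z+\chi\ddot Z\big)\ge y^2+\frac{\kappa\chi\dot Z^2}{100},
$$
while
$$
\dot\Psi_j^2\le\big(5|y|+\kappa\chi|\dot Z|\big)^2\le50y^2+2\kappa^2\chi\dot Z^2 .
$$
This proves (6). Since $u_1\ge0$, the function $\Psi_1$ is convex, and $\Psi_1\le1+5\kappa$.

(b) The interval $[m(\tau-),m(\tau)]$ contains $[i-1,i]$ for some integer $i\ge1$. Then $\chi_i\circ m\equiv0$, so all terms with $j>i$ vanish. A term with $j\le i$ and $T_j\ge\tau$ vanishes because $m(T_j)\ge j$.

(c) Each $p_s$ is at most $1/4$. The total $\bar m=\sum_sp_s$ is at most $n/4$, by the Cauchy–Schwarz inequality. Let $j$ be the least positive integer with $j-\frac14\ge\bar m$. Then $j-1<n/2$, so $j\le n$. Also $q_j(\bar m)\ge1/16$.

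For $i<j$, let $I_i$ be the set of $s$ with $p_1+\dots+p_s\in[i-\frac34,i-\frac14]$. The path crosses this interval in jumps of size at most $1/4$, so $\sum_{s\in I_i}p_s\ge1/4$. Put
$$
\gamma_i=\sum_{s\in I_i}p_s^2/a_s,\qquad W_i=\bigcup_{s\in I_i}[\tau_{s-1},\tau_s).
$$
The Cauchy–Schwarz inequality gives $|W_i|\ge1/(16\gamma_i)$. On $W_i$ we have $\chi_i\circ m\ge1/2$.

Consider the event that $T_i\in W_i$ for all $i<j$ and $T_j\ge1$. Since $1/x\ge e^{-x}$, its probability is
$$
e^{-n}\prod_{i<j}n|W_i|\ge\exp\Big(-n-\frac{16}n\sum_{i<j}\gamma_i\Big)\ge e^{-2n}.
$$
On this event the $j$-th term is counted in $V$ but not in $U_{\tau_k}$. It is at least $(\kappa/2)^{j-1}/16\ge e^{-8n}$. $\square$

### 5.2 The hard function

Fix $N$. The function has $K$ blocks of variables $z^1,\dots,z^K\in\mathbb R^N$. Block $i$ has parameters $G_i,E_i,M_i>0$ and $\theta_i\in(0,\frac12]$, and integer parameters $n_i\ge1$ and $1\le b_i\le N$. We put $\delta_i=E_ie^{-10n_i}/(4N)$ and $G_{K+1}=E_{K+1}=0$, and we assume that
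$$
M_i\ge n_i^2,\qquad G_{i+1}\le G_i/2,\qquad256E_{i+1}\le\delta_i\theta_i^2b_i. \tag{7}
$$
Coordinate $s$ of block $i$ has a *length* $\ell^i_s\in\{2\theta_i,1\}$. The oracle will choose it at the $s$-th query.

We first describe one block and omit the index $i$. Let $\mathbf e_s$ denote the coordinate vectors, and set
$$
|\mu|_\ell^2=\sum_s\mu_s^2/\ell_s,\qquad\tau_s=(\ell_1+\dots+\ell_s)/M .
$$
We identify $\mu\in\mathbb R^N_+$ with the path that jumps by $\mu_s$ at time $\tau_{s-1}$. Define
$$
A_s(z)=\max\big\{\langle p+2\mathbf e_s,z\rangle-E\,V(p+2\mathbf e_s):\ p\ge0,\ p_t=0\text{ for }t\ge s,\ |p|_\ell\le1\big\}.
$$
By Lemma 5.1(b), $V(p+2\mathbf e_s)=U_{\tau_{s-1}}(p)$ here. So $A_s$ depends only on $\ell_1,\dots,\ell_{s-1}$.

A *weight* is a probability vector $w\in\mathbb R^N$ with $w_s\le\ell_s$ for all $s$. It is *concentrated* if some interval of at most $3b$ indices has total weight at least $\theta$. Put $\sigma_l(w)=\sum_{s>l}w_s$, and define
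$$
\begin{aligned}
H(w,z)&=\sum_sw_sA_s(z)-\delta\sum_{l=1}^N\big(\sigma_l(w)+\sigma_l(w)^2\big),\\
h(z)&=\max_wH(w,z),\\
\rho(z)&=\max\{\langle\mu,z\rangle:\ \mu\ge0,\ |\mu|_\ell\le3\},\\
h^c(z)&=\max\Big\{\rho(z)-3E,\ \max_{w\text{ concentrated}}H(w,z)\Big\}.
\end{aligned}
$$
A maximum over the empty set is $-\infty$.

Each of $h$, $\rho$ and $h^c$ is the maximum of a compact family of affine functions, which we call *pieces*. Every slope is nonnegative and has $|\cdot|_\ell$-norm at most $3$, because $|w|_\ell^2\le\sum_sw_s=1$.

The blocks are combined as $F=\max\{F_1,\dots,F_{K+1}\}$. The *modes* $F_i$ are
$$
F_i=\sum_{j<i}h_j(z^j)+h_i^c(z^i)+\sum_{j>i}\big(\rho_j(z^j)+E_j\big)\quad(i\le K),\qquad F_{K+1}=\sum_jh_j(z^j).
$$
When the weight in block $i$ is concentrated, mode $i$ hides all later blocks. As a result, each query will make substantial progress in only one block.

Given orthonormal vectors $\xi^i_s\in\mathbb R^d$, let $z^i_s(x)=G_i\langle\xi^i_s,x\rangle/\sqrt{\ell^i_s}$ and
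$$
f(x)=\min_y\Big\{F(y)+\sum_i\frac2{\delta_i}\|y^i-z^i(x)\|^2\Big\}. \tag{8}
$$
This function is convex and differentiable. A point $y$ is the minimizer in (8) exactly when the vectors $\mu^i=4(z^i(x)-y^i)/\delta_i$ form a subgradient $\mu\in\partial F(y)$. In that case
$$
\nabla f(x)=\sum_ig^i,\qquad g^i=G_i\sum_s\frac{\mu^i_s}{\sqrt{\ell^i_s}}\,\xi^i_s,\qquad\|g^i\|=G_i|\mu^i|_\ell\le3G_i. \tag{9}
$$

**Lemma 5.2.** *Let $r_i=\theta_i\delta_i/(2G_i)$. If $G_i\le\omega(r_i)$ for all $i$, and $2E_1\sqrt N\le RG_1$, then $f/8\in\mathcal F(\omega,R)$.*

*Proof.* Take two points at distance $t>0$, and let $\Delta$ denote differences between them. Monotonicity of $\partial F$ and the bound $\ell^i_s\ge2\theta_i$ give
$$
t\,\|\Delta\nabla f\|\ge\langle\Delta\mu,\Delta z\rangle\ge\sum_i\frac{\delta_i}4\|\Delta\mu^i\|^2\ge\sum_i\frac{r_i}{G_i}\|\Delta g^i\|^2 .
$$
If $r_i>t$, then $G_i/r_i\le\omega(t)/t$. So these blocks contribute at most $\omega(t)\|\Delta\nabla f\|$ to $\|\Delta\nabla f\|^2$.

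If $r_i\le t$, then $G_i\le\omega(t)$. By (7) and (9), these blocks contribute at most $48\,\omega(t)^2$. The two estimates give $\|\Delta\nabla f\|\le8\,\omega(t)$.

Mode $1$ shows that $F\ge-3E_1+\sum_{j>1}E_j$ everywhere. Equality holds at the point with $z^1=-2E_1(1,\dots,1)$ and $z^j=0$ for $j>1$. Indeed, there $\rho_1=0$, every $H_1(w,\cdot)$ is at most $-4E_1$, and each block $j>1$ contributes at most $E_j$. This point equals $z(x_*)$ for some $x_*$ with $\|x_*\|\le2E_1\sqrt N/G_1\le R$. By (8), $x_*$ minimizes $f$. $\square$

### 5.3 The answers to the queries

Let $d\ge(K+1)N$, and let $x_k$ be the $k$-th query. The vectors $\xi^i_s$ and lengths $\ell^i_s$ with $s<k$ are already fixed. The oracle chooses orthonormal vectors $\xi^1_k,\dots,\xi^K_k$ orthogonal to those vectors and to $x_1,\dots,x_k$. Since later vectors are chosen in the same way, $z^i_s(x_k)=0$ for all $s\ge k$.

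Define the *truncated function* $F^{(k)}$ like $F$, with two changes:

- weights are supported on $\{1,\dots,k\}$, and the constraint $w_k\le\ell_k$ is dropped;
- the slopes in $\rho$ are supported on $\{1,\dots,k-1\}$.

This function involves only lengths that are already fixed. The oracle solves (8) at $x_k$ with $F^{(k)}$ in place of $F$, and obtains $y$ and $\mu$.

In the rest of this subsection, $h$, $h^c$, $\rho$ and the modes refer to the truncated function. They are evaluated at $y$, and *active* means active at $y$. The vector $\mu$ is a convex combination of slopes of active pieces. In each block, $0\le\mu_k\le2$ and $\mu_s=0$ for $s>k$. Hence
$$
-\delta/2\le y_k\le0,\qquad y_s=0\quad(s>k). \tag{10}
$$
It follows that
$$
-2E\le h\le\rho,\qquad\rho-3E\le h^c\le\rho. \tag{11}
$$
For the lower bound on $h$, take $w=\mathbf e_k$ and $p=0$. For the upper bounds, discard the $k$-th coordinate of the slope and the nonpositive constant term.

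**Lemma 5.3.** *(a) There is at most one block $i$ in which an active piece of $F^{(k)}$ uses a weight with $w_k>2\theta_i$.*

*(b) If a mode $i\le K$ is active, then every element of $\partial h_i^c(y^i)$ has $|\cdot|_\ell$-norm at least $\theta_i/(5\sqrt{b_i})$, for either choice of $\ell^i_k$.*

*Proof.* We begin with an observation on two weights $w,w'$ in one block. Let $I^+$ be the interval of indices $I$, extended by $b$ indices on each side. Then
$$
\|\sigma(w)-\sigma(w')\|\le\theta\sqrt b/4\quad\Longrightarrow\quad w'(I^+)\ge w(I)-\theta/2. \tag{12}
$$
To see this, note that any $b$ consecutive integers contain an $l$ with $|\sigma_l(w)-\sigma_l(w')|\le\theta/4$. For $I=(u,v]$, choose such integers $l\in(u-b,u]$ and $l'\in[v,v+b)$. Then $w'((l,l'])\ge w((l,l'])-\theta/2$, which proves (12).

Let $w^*$ maximize $H(\cdot,y)$. The set of weights is convex, and $H(w,y)$ is a linear function of $w$ minus $\delta\|\sigma(w)\|^2$. Therefore
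$$
H(w,y)\le h-\delta\|\sigma(w)-\sigma(w^*)\|^2 .
$$
Suppose that mode $i\le K$ is active. From $F_i\ge F_{i+1}$ and (11) we get
$$
h_i^c\ge h_i-4E_{i+1}. \tag{13}
$$
By (7), every weight $w$ that is active in $h_i^c$ then satisfies
$$
\|\sigma(w)-\sigma(w^*)\|\le\theta_i\sqrt{b_i}/8. \tag{14}
$$

(a) Suppose that an active piece uses a weight $w$ with $w_k>2\theta_i$ in a block $i<K$. If the piece belongs to a mode after $i$, then $w=w^*$. If it belongs to mode $i$, then (14) holds, and we apply (12) with $I=\{k\}$. In both cases $w^*$ is concentrated, so $h_i^c\ge h_i$.

By (11), $F_i$ then exceeds every later mode by at least $E_{i+1}$. So no later mode is active, and no active piece uses a weight in a block after $i$. This proves (a).

(b) By (14) and (12), all concentrated weights that are active in $h^c_i$ put weight at least $\theta_i/2$ on one common interval of at most $5b_i$ indices. Any convex combination of the corresponding slopes has coordinate sum at least $\theta_i$ on that interval. Its $|\cdot|_\ell$-norm is therefore at least $\theta_i/\sqrt{5b_i}$.

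If $\rho_i-3E_i$ is active in $h_i^c$, then (11) and (13) give $\rho_i\ge E_i-4E_{i+1}>0$. In that case every subgradient of $\rho_i$ has $|\cdot|_\ell$-norm $3$.

A convex combination of two nonnegative vectors has at least half the smaller of their norms. This proves (b). $\square$

The oracle now sets $\ell^i_k=1$ for the block in Lemma 5.3(a), if there is one. It sets $\ell^i_k=2\theta_i$ for all other blocks. It answers with the value and gradient of $f/8$, computed from $y$ and $\mu$ by (8) and (9). After $N$ queries,
$$
\sum_i\sum_{s=1}^N\ell^i_s\le N\Big(1+2\sum_i\theta_i\Big). \tag{15}
$$

**Lemma 5.4.** *Whatever lengths are chosen later, $F(y)=F^{(k)}(y)$ and $\mu\in\partial F(y)$. Hence the $k$-th answer is correct for the final function.*

*Proof.* By the choice of $\ell^i_k$, every active piece of $F^{(k)}$ is a piece of $F$. It remains to show that no piece of $F$ exceeds $F^{(k)}$ at $y$.

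By (10), truncating a slope in $\rho$ does not decrease its value at $y$. For $s>k$, truncating $p$ and using the monotonicity of $U_\tau$ in $\tau$ gives
$$
A_s(y)\le A_k(y)-2y_k\le A_k(y)+\delta .
$$
Given a weight $w$ of the final function, move all its mass beyond index $k$ to index $k$. This lowers $\sum_sw_sA_s(y)$ by at most $\delta\sigma_k(w)$. It lowers the penalty in $H$ by at least the same amount. So $H$ does not decrease, and a concentrated weight remains concentrated. $\square$

Call block $i$ *unexhausted* if $\sum_{s=1}^N\ell^i_s\le M_i$.

**Lemma 5.5.** *For every $k\le N$,*
$$
\|\nabla f(x_k)\|^2\ge\min\Bigg\{\frac1{64}\sum_{i\ \mathrm{unexhausted}}\frac{G_i^2n_i^2}{M_i},\ \ \Big(100\sum_i\frac{b_i}{G_i^2\theta_i^2}\Big)^{-1}\Bigg\}.
$$

*Proof.* Fix an unexhausted block and a subgradient $\nu\in\partial h(y)$. We claim that $|\nu|_\ell>n/(4\sqrt M)$. Suppose not.

The vector $\nu$ is an average of vectors $p+2\mathbf e_s$ from active pieces. Since $V$ is convex and the penalty in $H$ is nonnegative,
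$$
h\le\langle\nu,y\rangle-E\,V(\nu).
$$
On the other hand, $|\nu|_\ell\le1/4$. So we may use the piece with $w=\mathbf e_k$ and $p=(\nu_1,\dots,\nu_{k-1},0,\dots,0)$. With (10), it gives
$$
h\ge\langle\nu,y\rangle-\delta-E\,U_{\tau_{k-1}}(\nu)-2N\delta .
$$
Thus $V(\nu)-U_{\tau_k}(\nu)\le3N\delta/E<e^{-10n}$. This contradicts Lemma 5.1(c) with $a_s=\ell_s/M$, and the claim follows.

Write $\mu$ as a convex combination of subgradients of the active modes, with coefficients $\pi_1,\dots,\pi_{K+1}$. All slopes are nonnegative, so no cancellation can occur. If $\pi_{K+1}\ge1/2$, the claim and (9) give the first bound.

Otherwise, put $\Gamma_i=G_i\theta_i/(5\sqrt{b_i})$. Lemma 5.3(b) gives $\|g^i\|\ge\pi_i\Gamma_i$. By the Cauchy–Schwarz inequality,
$$
\frac14\le\Big(\sum_{i\le K}\pi_i\Big)^2\le\|\nabla f(x_k)\|^2\sum_i\Gamma_i^{-2}.
$$
This is the second bound. $\square$

### 5.4 The choice of parameters

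We now prove the lower bound in Theorem 1.1. Write $\Phi=\Phi(N)$.

**Case 1: $S\ge10^4\,\omega(t_N)$.** For $G\in\{2^l:l\in\mathbb Z\}$, let $D_G$ be the length of the interval
$$
\{u\in[0,\sqrt N]:\ G\le\omega(t_Ne^{-u})<2G\}.
$$
Then $\sum_GG\,D_G\ge S/2$, and only values $G\le\omega(t_N)$ contribute.

Discard the values with $G<\Phi/16$, which contribute at most $S/16$. Discard also those with $D_G<\sqrt{S/G}$, which contribute at most $4\sqrt{S\,\omega(t_N)}\le S/25$. Let $G_1>\dots>G_K$ be the remaining values. Let $D_i$ and $\alpha_i$ be the lengths and left endpoints of their intervals. Then
$$
\sum_iG_iD_i\ge S/4,\qquad\alpha_{i+1}\ge\alpha_i+D_i,\qquad\omega\big(t_Ne^{-\alpha_i-D_i}\big)\ge G_i. \tag{16}
$$

Put $P_i=16G_i/\Phi\ge1$, $Q_i=S/G_i\ge10^4$ and $v_i=\min\{P_i,Q_i\}$. Then $P_iQ_i=16\sqrt N$. The $P_i$ decrease and the $Q_i$ increase at least geometrically, and $D_i\ge\sqrt{Q_i}\ge100$. Hence
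$$
\sum_iv_i^{-1/4}\le13,\qquad e^{-D_i/2}\le Q_i^{-5}. \tag{17}
$$
Choose
$$
n_i=\Big\lfloor\frac{D_i}{20}\Big\rfloor,\quad M_i=\frac{112NG_iD_i}S,\quad E_i=\frac{G_iNt_Ne^{-\alpha_i}}2,\quad\theta_i=\frac{v_i^{-1/4}}2,\quad b_i=\Big\lceil\frac{P_i^2}{v_i}\Big\rceil .
$$

We first check (7). We have $b_i\le N$, because $P_i^2=256N/Q_i^2$. Also $M_i\ge7\sqrt N\,D_i\ge n_i^2$. By (16) and (17),
$$
\delta_i\theta_i^2b_i\ge\frac{E_ie^{-D_i/2}P_i^2}{16N\,v_i^{3/2}}\ge16E_ie^{-D_i/2}Q_i^{-7/2}\ge256E_ie^{-D_i}\ge256E_{i+1}.
$$

Next we check the hypotheses of Lemma 5.2. Clearly $2E_1\sqrt N\le RG_1$. Moreover,
$$
r_i\ge\tfrac1{32}\,Q_i^{-1/4}\,t_Ne^{-\alpha_i-D_i/2}\ge t_Ne^{-\alpha_i-D_i},
$$
so $\omega(r_i)\ge G_i$ by (16). Thus $f/8\in\mathcal F(\omega,R)$.

It remains to evaluate the bound in Lemma 5.5. By (15) and (17), the total length is at most $14N$. The exhausted blocks therefore satisfy $\sum M_i\le14N$, that is, $\sum G_iD_i\le S/8$. Using $n_i\ge D_i/40$ and (16), we get
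$$
\sum_{i\ \mathrm{unexhausted}}\frac{G_i^2n_i^2}{M_i}\ge\frac S{1600\cdot112\,N}\cdot\frac S8=\frac{\Phi^2}{1433600}.
$$
Using $b_i\le2P_i^2/v_i$, we also get
$$
\sum_i\frac{b_i}{G_i^2\theta_i^2}\le\frac{2048}{\Phi^2}\sum_iv_i^{-1/2}\le\frac{26624}{\Phi^2}.
$$
Lemma 5.5 now gives $\|\nabla f(x_k)\|\ge10^{-4}\Phi$ for all $k\le N$.

**Case 2: $S<10^4\,\omega(t_N)$.** Here the classical function [3, 7] suffices. Put $G=\omega(t_N)$, $\delta=Gt_N/2$ and $z_s(x)=G\langle\xi_s,x\rangle$. The unit vector $\xi_k$ is chosen orthogonal to $x_1,\dots,x_k$ and to $\xi_1,\dots,\xi_{k-1}$. Let
$$
f(x)=\min_y\Big\{\max\Big\{-(N+1)\delta,\ \max_{s\le N}(y_s-s\delta)\Big\}+\frac{\|y-z(x)\|^2}{2\delta}\Big\}.
$$
The gradient has modulus at most $\min\{2G,\,2Gt/t_N\}\le2\omega(t)$. There is a minimizer with $z=-N\delta(1,\dots,1)$ and norm at most $R$. So $f/2\in\mathcal F(\omega,R)$.

At $x_k$, solve the inner problem using only the pieces with $s\le k$. The solution has $y_k\ge-\delta$ and $y_s=0$ for $s>k$. Thus piece $k$ is at least as large as every omitted piece, and the answer is correct for the final function. The gradient is $G$ times a convex combination of $\xi_1,\dots,\xi_k$. Its norm is at least $G/\sqrt N\ge10^{-4}\Phi$.

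This completes the proof of Theorem 1.1. $\square$

## 6 Examples

Table 1 lists the rates obtained by evaluating $\Phi$. In the last three rows, $\omega$ is prescribed near $0$ and $N\to\infty$, with $\omega$ and $R$ fixed.

**Table 1.** The optimal gradient norm after $N$ queries.

| Modulus $\omega(t)$ | Order of $\mathcal E(N)$ |
|---|---|
| $Lt$ | $LR/N^2$ |
| $Lt^\nu$, uniformly in $0<\nu\le1$ | $\min\{1/\nu,\sqrt N\}\,LR^\nu N^{-(1+3\nu)/2}$ |
| $\log^{-a}(1/t)$, $a>1$ | $N^{-1/2}(\log N)^{1-a}$ |
| $\log^{-1}(1/t)$ | $N^{-1/2}\log N$ |
| $\log^{-a}(1/t)$, $0<a<1$ | $N^{-a/2}$ |

The regression problem with an $\ell_{3/2}$ penalty tested in [1] has a modulus of the form $L_1t+L_2\sqrt t$. The optimal rate on that class is $N^{-5/4}$.

Our last example identifies the cost of finding a small gradient of a function that is nearly nonsmooth.

**Corollary 6.1.** *Consider convex $G$-Lipschitz functions that have an $L$-Lipschitz gradient and a minimizer within distance $R$. Suppose that $\epsilon/G$ is below a small absolute constant and that $LR/\epsilon\ge(G/\epsilon)^5$. Then the deterministic query complexity of finding $x$ with $\|\nabla f(x)\|\le\epsilon$ is*
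$$
\Theta\Big(\frac{G^2}{\epsilon^2}\,\log^2\frac{LR}\epsilon\Big).
$$

*Proof.* Let $\omega(t)=\min\{Lt,G\}$. The class lies between $\mathcal F(\omega,R)$ and $\mathcal F(2\omega,R)$. With $\Lambda=\log(Lt_N/G)$, direct integration gives
$$
G\min\{1,\Lambda_+/\sqrt N\}\le\Phi(N)\le G(1+\Lambda_+)/\sqrt N .
$$
Put $X=LR/\epsilon$. We always have $\Lambda\le\log X$. If $N\le(G/\epsilon)^2\log^2X$, the hypotheses give
$$
\Lambda\ge\tfrac15\log X-3\log\log X\ge\tfrac1{10}\log X .
$$
Both bounds now follow from Theorem 1.1. $\square$

## 7 Conclusion

For convex functions, the cost of dropping Lipschitz continuity of the gradient is given by one integral of its modulus. A single method attains this cost for every modulus, and no deterministic first-order method improves on it by more than an absolute constant. The lower bound applies in particular to nonlinear conjugate gradient and quasi-Newton methods, when their line search evaluations are counted.

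The constants have not been optimized, and we make no claim about the practical speed of Algorithm 2. The method needs a bound $R$ on the distance to a minimizer. Removing this input, and extending the lower bound to randomized methods, are left open.
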